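\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\title{Asymptotic Distribution of Patterns Induced by Non-Polyhedral and Non-Convex Regularizers under General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This article studies the distribution of the pattern (signs, clusters, active groups, rank) selected by a penalized $M$-estimator in fixed dimension. Hejn\'y, Wallin and Bogdan obtained its limit for convex penalties of polyhedral type, assuming that the loss is stochastically Lipschitz differentiable and that the risk has a Lipschitz Hessian.

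We extend their theorem to semialgebraic, and more generally o-minimal, penalties and patterns in the root-$n$ regime. The penalty may be non-convex, discontinuous or infinite, and no non-degeneracy condition is placed on it. The assumption on the Hessian is removed. For convex losses stochastic Lipschitz differentiability is removed as well: a pointwise quadratic expansion is necessary and sufficient for all such patterns to agree with those of the quadratic model.

The proof rests on an exact representation. With probability tending to one, the estimator \emph{equals} the unique global minimizer of a penalized quadratic problem whose score is perturbed by $o_p(1)$. We derive explicit limits for the group Lasso, the nuclear norm, SCAD, MCP, and the bridge, $\ell_0$ and rank penalties, under losses that include the logistic, Huber and quantile losses.
\end{abstract}

\section{Introduction}

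A non-smooth penalty makes an estimator select a model: a set of non-zero coefficients, a partition into clusters, or a rank. We call such a discrete feature a \emph{pattern}. This paper concerns the distribution of the pattern of
\begin{equation}\label{objective}
\hat\theta_n\in\underset{\theta\in\Theta}{\operatorname{argmin}}\; G_n(\theta)+f_n(\theta),
\end{equation}
where $G_n$ is an empirical risk and $f_n$ is a penalty, including its tuning parameter. The limit of $\sqrt n(\hat\theta_n-\theta_0)$ is classical \cite{KF}. It does not determine the limit of the pattern, which an arbitrarily small perturbation can change.

For least squares with $f_n=n^{-1/2}f$, Bach found the limiting sign probabilities of the Lasso \cite{Bolasso} and the limiting probability that the nuclear norm selects the correct rank \cite{Bach}. Limit laws for the singular values of the latter estimator are given in \cite{CDC}. Selection probabilities of SCAD and hard thresholding in the Gaussian location model were derived in \cite{PL}. For stronger tuning, \cite{VPF,FGMP} prove model consistency, or bounds on the selected model, for large classes of convex penalties.

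The closest work is that of Hejn\'y, Wallin and Bogdan \cite{HWB}, who treat general losses and penalties $f_n=n^{-1/2}f$ with
\begin{equation}\label{polyhedral}
f(\theta)=\max\{v_1^T\theta,\dots,v_k^T\theta\}+g(\theta),\qquad g \text{ convex and differentiable}.
\end{equation}
Their main result \cite[Theorem 3.2]{HWB} gives the limit of the pattern $I_f(\theta)=\operatorname{argmax}_i v_i^T\theta$. It assumes stochastic Lipschitz differentiability (SLD) of the loss and Lipschitz continuity of the Hessian of the risk at $\theta_0$. It builds on the linear model case \cite{HWBK}, and a version for graphical SLOPE appears in \cite{GSLOPE}. We know of no general limit theorem for patterns outside the class \eqref{polyhedral}.

Our main results are Theorems \ref{transfer}, \ref{limit} and \ref{converse}. The first two replace \eqref{polyhedral} by any o-minimal penalty satisfying a linear growth bound, and $I_f$ by any o-minimal pattern. The loss need not be o-minimal, and it is subject to weaker smoothness conditions than in \cite{HWB}. The third shows that our condition on the loss is necessary when the loss is convex. The theorem of \cite{HWB} is recovered in Corollary \ref{source}. There we state two requirements that its proof also uses, root-$n$ consistency and a non-singular score covariance. Appendix \ref{app:hyp} shows that neither can be omitted.

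Sections 1.1 and 1.2 outline the argument and fix the assumptions. Section 2 gives sufficient conditions on the loss, and Section 3 contains the main results. Section 4 identifies the limit, Section 5 treats specific losses and penalties, and Section 6 is a discussion. The geometric proofs and the counterexamples are in the appendix.

\subsection{Overview of the asymptotics}

In the coordinate $u=\sqrt n(\theta-\theta_0)$, the objective \eqref{objective} takes the form
\[
F_n(u)-u^TW_n+R_n(u).
\]
Here $F_n$ is deterministic, $W_n$ is the score, and the remainder $R_n$ has a small Lipschitz constant. We show that $R_n$ can be traded for a small change in $W_n$ without moving the minimizer. Every pattern event then becomes an event about a vector close to $W_n$, to which weak convergence applies.

For convex $F_n$ the trade follows from the first-order optimality condition. For non-convex $F_n$ that condition only yields a critical point. A \emph{fixed} semialgebraic function behaves well under generic linear perturbations \cite{BDL,DIL}. However, $F_n$ varies with $n$, and the neighborhoods on which those results hold may shrink faster than $R_n$ does. Proposition \ref{exact} supplies a statement that is uniform over a whole family of functions.

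\subsection{Model assumptions and notation}

Let $\Theta\subset\R^p$ contain a neighborhood of $\theta_0$, and let $G_n$ be a random function on $\Theta$ that is continuous near $\theta_0$. The leading case is $G_n(\theta)=n^{-1}\sum_{i\le n}\ell(X_i,\theta)$ with i.i.d.\ $X_i$, but the main theorems do not need this form. The penalty $f_n:\R^p\to(-\infty,+\infty]$ is deterministic, and $\hat\theta_n$ is a measurable solution of \eqref{objective}. We write $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$, $B_\rho=\{u:\|u\|\le\rho\}$ and $A^\delta=\{w:\dist(w,A)\le\delta\}$.

Given a symmetric matrix $C$, random vectors $W_n$ and constants $c_n$, define $\Psi_n$, $R_n$ and $\varphi_n$ by
\begin{align*}
\Psi_n(u)&:=n\big(G_n(\theta_0+u/\sqrt n)-G_n(\theta_0)\big)=\tfrac12u^TCu-u^TW_n+R_n(u),\\
\varphi_n(u)&:=nf_n(\theta_0+u/\sqrt n)-c_n .
\end{align*}
We use the following conditions, which need only hold for large $n$.
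\begin{itemize}
\item[i)] $C$ is positive definite, and $W_n$ converges in distribution to a vector $W$ with a Lebesgue density.
\item[ii)] For every $\rho$, the Lipschitz constant $L_n(\rho)$ of $R_n$ on $B_\rho$ is $o_p(1)$.
\item[iii)] There is $\kappa>0$ such that $\varphi_n(u)\ge-\kappa(1+\|u\|)$ on $\R^p$, and $\varphi_n(z_n)\le\kappa$ for some $z_n\in B_\kappa$.
\item[iv)] $\hat u_n=O_p(1)$.
\end{itemize}
By the subgradient inequality, iii) holds for $f_n=n^{-1/2}f$ whenever $f$ is finite and convex.

\section{Regularity of the loss}

In the i.i.d.\ case let $G$ be the population risk and $\nu_n$ the empirical process, and write
\[
\ell(x,\theta)=\ell(x,\theta_0)+(\theta-\theta_0)^T\triangle(x)+\tilde r(x,\theta),\qquad W_n=-\nu_n\triangle .
\]
Then
\begin{equation}\label{split}
R_n(u)=\sqrt n\,\nu_n\tilde r(\cdot,\theta_0+u/\sqrt n)+\Big[n\big(G(\theta_0+u/\sqrt n)-G(\theta_0)\big)-\tfrac12u^TCu\Big].
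\end{equation}
The SLD condition of \cite{HWB} says that, for every $\rho$, the Lipschitz constant of $\theta\mapsto\nu_n\tilde r(\cdot,\theta)$ on $\theta_0+B_\rho/\sqrt n$ is $o_p(1)$. Pollard's \emph{stochastic differentiability} \cite{Pollard85} says that the first term of \eqref{split} is $o_p(\|u\|+\|u\|^2)$, uniformly for $u/\sqrt n$ in any sequence of balls shrinking to $0$.

\begin{definition}
We call $G_n$ \emph{semiconvex} if $G_n+m_n\|\cdot\|^2/2$ is convex on a fixed ball around $\theta_0$ for some $m_n=O_p(1)$. We call it \emph{semiconcave} if $-G_n$ is semiconvex.
\end{definition}

Part (b) below uses the classical principle that convergence of convex functions implies convergence of their slopes; see \cite{Niemiro} for its use in $M$-estimation.

\begin{lemma}\label{loss}
Condition ii) holds in each of the following cases.
\begin{itemize}
\item[(a)] SLD holds, $G$ is differentiable near $\theta_0$, and $\nabla G(\theta)=C(\theta-\theta_0)+o(\|\theta-\theta_0\|)$.
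\item[(b)] $G_n$ is semiconvex or semiconcave, and $R_n(u)=o_p(1)$ for every fixed $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) SLD controls the first term of \eqref{split}. The gradient of the second term is $\sqrt n\nabla G(\theta_0+u/\sqrt n)-Cu$, which tends to zero uniformly on balls.

(b) Fix $\rho$ and $m$, and replace $R_n$ by $0$ outside the event $m_n+\|C\|\le m$. For the appropriate sign and large $n$, the function $S_n=\pm R_n+m\|\cdot\|^2/2$ is convex on $B_{\rho+2}$. Random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets \cite{Pollard91}. Hence $\varepsilon_n:=\sup_{B_{\rho+1}}|R_n|=o_p(1)$.

Let $\eta\in(0,1]$, $u\ne v\in B_\rho$, $t=\|v-u\|$ and $e=(v-u)/t$. Convexity gives $(S_n(v)-S_n(u))/t\le(S_n(v+\eta e)-S_n(v))/\eta$, and therefore
\[
\pm\big(R_n(v)-R_n(u)\big)/t\le 2\varepsilon_n/\eta+m(\eta+t)/2 .
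\]
For $t\le\eta$ we use this bound and the one with $u,v$ exchanged. For $t>\eta$ we use $|R_n(v)-R_n(u)|\le2\varepsilon_n$. Together they give $L_n(\rho)\le2\varepsilon_n/\eta+m\eta$. Now let $n\to\infty$, then $\eta\downarrow0$, then $m\to\infty$.
\end{proof}

Condition iv) follows by the standard arguments of \cite{Pollard85,Pollard91}.

\begin{lemma}\label{tight}
Under i)--iii), condition iv) holds in each of the following cases.
\begin{itemize}
\item[(a)] $\Theta$ and $G_n$ are convex.
\item[(b)] $\hat\theta_n$ is consistent, the loss is stochastically differentiable, and
\begin{equation}\label{taylor}
G(\theta)-G(\theta_0)=\tfrac12(\theta-\theta_0)^TC(\theta-\theta_0)+o(\|\theta-\theta_0\|^2).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Comparing $\hat u_n$ with $z_n$ gives $\Psi_n(\hat u_n)\le K_n+\kappa\|\hat u_n\|$, where $K_n=|\Psi_n(z_n)|+2\kappa=O_p(1)$. Let $\lambda>0$ be the smallest eigenvalue of $C$.

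(a) If $\|\hat u_n\|\ge\rho\ge1$, then convexity and $\Psi_n(0)=0$ give
\[
\Psi_n(\hat u_n)\ge\frac{\|\hat u_n\|}{\rho}\Psi_n\Big(\frac{\rho\hat u_n}{\|\hat u_n\|}\Big)\ge\|\hat u_n\|\big(\lambda\rho/2-\|W_n\|-L_n(\rho)\big).
\]
Thus $\lambda\rho/2\le\|W_n\|+L_n(\rho)+\kappa+K_n$. The upper limit of the probability of this event tends to $0$ as $\rho\to\infty$.

(b) By \eqref{split}, $R_n(\hat u_n)=o_p(\|\hat u_n\|+\|\hat u_n\|^2)$. Hence $(\lambda/2-o_p(1))\|\hat u_n\|^2\le O_p(1)(1+\|\hat u_n\|)$.
\end{proof}

\section{Asymptotic distribution of patterns}

\subsection{Tame penalties and patterns}

We fix an o-minimal structure on the real field \cite{vdD}. This is a class of subsets of the spaces $\R^m$, called \emph{definable}, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\R$ are exactly the finite unions of points and intervals. A map is definable if its graph is; for a function with the value $+\infty$ we take the graph of its finite part. Any set described from definable objects by a formula with quantifiers over real variables is definable, and definable sets are Borel.

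The reader may think of semialgebraic sets. The larger structure $\R_{\mathrm{an},\exp}$ \cite{vdDM} also contains $\exp$, $\log$, real powers and analytic functions restricted to compact boxes. A \emph{definable family} consists of the fibers $A_a$, $a\in\R^m$, of one definable set. Families of maps are defined through their graphs.

\begin{definition}
A sequence of sets or maps is \emph{tame} if all its terms belong to one definable family. It is \emph{definable in $n$} if it is the restriction to integers $t=n$ of a definable family indexed by $t\in[1,\infty)$. A \emph{pattern map} is a map $I_n$ from $\R^p$ to a fixed finite set $\mathfrak P$.
\end{definition}

If $f$ is definable, then $\lambda_nf$ is tame for every sequence $\lambda_n>0$, and $n^{-1/2}f$ is definable in $n$. The sign vector, the clustering of coordinates, the set of active groups and the rank are semialgebraic pattern maps. Dependence on $n$ lets us include patterns of the error, such as $I_n(\theta)=I_f(\sqrt n(\theta-\theta_0))$.

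The \emph{quadratic model} with score $w\in\R^p$ is the problem
\begin{equation}\label{model}
\min_{u\in\R^p}\;F_n(u)-w^Tu,\qquad F_n(u):=\tfrac12u^TCu+\varphi_n(u).
\end{equation}
If it has a unique solution, we denote that solution by $u_n^*(w)$ and put
\[
\Pi_n(w):=I_n\big(\theta_0+u_n^*(w)/\sqrt n\big).
\]
Otherwise we put $\Pi_n(w):=*$, a symbol outside $\mathfrak P$. The map $\Pi_n$ is deterministic, and it involves the loss only through $\theta_0$ and $C$.

\subsection{Main results}

\begin{theorem}\label{transfer}
Assume i)--iv), and let $(f_n)$ be tame.
\begin{itemize}
\item[(a)] For every $\delta>0$,
\[
\PP\big[\hat u_n=u_n^*(w)\text{ for some $w$ with }\|w-W_n\|\le\delta\big]\to1 .
\]
\item[(b)] For every tame sequence of pattern maps,
\begin{equation}\label{agree}
\PP\big[I_n(\hat\theta_n)=\Pi_n(W_n)\big]\to1,
\end{equation}
and $\PP[I_n(\hat\theta_n)=\pp]-\PP[\Pi_n(W)=\pp]\to0$ for every $\pp\in\mathfrak P$.
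\end{itemize}
\end{theorem}

\begin{theorem}\label{limit}
Assume i)--iv), and let $(f_n)$ and $(I_n)$ be definable in $n$. Then for every $w$ the sequence $\Pi_n(w)$ is eventually equal to some $\Pi(w)$. Moreover, $\Pi(W)\in\mathfrak P$ almost surely, $\PP[I_n(\hat\theta_n)=\Pi(W_n)]\to1$, and
\[
\lim_{n\to\infty}\PP\big[I_n(\hat\theta_n)=\pp\big]=\PP[\Pi(W)=\pp]\qquad\text{for every }\pp\in\mathfrak P .
\]
\end{theorem}

\begin{theorem}\label{converse}
Assume i). Suppose that \eqref{agree} holds for all tame $(f_n)$ and $(I_n)$ for which iii) and iv) hold. Then
\begin{equation}\label{weak}
\frac{R_n(u_n)-R_n(v_n)}{\|u_n-v_n\|}=o_p(1)\quad\text{for all bounded deterministic sequences }u_n\ne v_n .
\end{equation}
If $G_n$ is semiconvex or semiconcave, then this supposition is equivalent to ii), and also to $R_n(u)=o_p(1)$ for every fixed $u$.
\end{theorem}

We need two tools, proved in Appendices \ref{app:exact} and \ref{app:boundary}. Following the form of Ekeland's principle \cite{Ekeland}, call $u$ a \emph{$\delta$-Ekeland point of $F$ at $w$} if $F(u)<\infty$ and
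\begin{equation}\label{ekeland}
F(z)-w^Tz\ \ge\ F(u)-w^Tu-\delta\|z-u\|\qquad\text{for all }z\in\R^p .
\end{equation}

\begin{proposition}\label{exact}
Let $(F_a)$ be a definable family of functions $\R^p\to(-\infty,+\infty]$. There is a definable family $(Z_{a,\delta})$ of Lebesgue null subsets of $\R^p$, indexed by $a$ and $\delta>0$, with the following property. If $\dist(w,Z_{a,\delta})>13\delta$, then every $\delta$-Ekeland point of $F_a$ at $w$ is the unique global minimizer of $u\mapsto F_a(u)-\tilde w^Tu$ for some $\tilde w$ with $\|\tilde w-w\|\le\delta$.
\end{proposition}

\begin{lemma}\label{boundary}
Let $(A_a)$ be a definable family of subsets of $\R^p$, and let $W_n,W$ be as in i). Then
\[
\lim_{\delta\downarrow0}\,\sup_a\PP[W\in A_a^\delta\setminus A_a]=0,\qquad
\lim_{n\to\infty}\sup_a\big|\PP[W_n\in A_a]-\PP[W\in A_a]\big|=0 .
\]
\end{lemma}

The sets $A_a^\delta\setminus A_a$ also form a definable family, so the two assertions combine to give
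\begin{equation}\label{tube}
\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\,\sup_a\PP[W_n\in A_a^\delta\setminus A_a]=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{transfer}]
\textbf{Step 1:} (localization)\\
Fix $\varepsilon>0$, and choose $b$ with $\PP[\|W_n\|>b]\le\varepsilon$ for all $n$. Let $\lambda$ be the smallest eigenvalue of $C$. For $\|w\|\le b+1$, condition iii) gives
\begin{align*}
F_n(u)-w^Tu&\ge\tfrac12\lambda\|u\|^2-(\kappa+b+1)\|u\|-\kappa,\\
F_n(z_n)-w^Tz_n&\le\tfrac12\|C\|\kappa^2+(b+2)\kappa .
\end{align*}
So there is $\rho\ge\kappa$, independent of $n$ and of such $w$, for which every $u\notin B_\rho$ is strictly worse than $z_n$ in \eqref{model}. By iv), we can enlarge $\rho$ so that $\PP[\|\hat u_n\|>\rho]\le\varepsilon$. Let $F_n^\rho$ equal $F_n$ on $B_\rho$ and $+\infty$ elsewhere. The sequence $(F_n^\rho)$ is tame, since $n$ and $c_n$ can be added to the parameters of the family containing $f_n$.

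\medskip
\textbf{Step 2:} (exact representation)\\
Let $Z_{n,\delta}$ be the sets that Proposition \ref{exact} assigns to $F_n^\rho$. They are null and belong to a single definable family. By \eqref{tube}, for all sufficiently small $\delta\le1$,
\[
\limsup_{n\to\infty}\PP[\dist(W_n,Z_{n,\delta})\le13\delta]\le\varepsilon .
\]
For such $\delta$, the event
\[
\|W_n\|\le b,\qquad\|\hat u_n\|\le\rho,\qquad L_n(\rho)\le\delta,\qquad\dist(W_n,Z_{n,\delta})>13\delta
\]
has probability at least $1-3\varepsilon-o(1)$. On this event $\hat u_n$ minimizes $F_n(u)-W_n^Tu+R_n(u)$ over $B_\rho$. The minimum is finite because $z_n\in B_\rho$. Since $R_n$ is $\delta$-Lipschitz on $B_\rho$, the point $\hat u_n$ is a $\delta$-Ekeland point of $F_n^\rho$ at $W_n$.

By Proposition \ref{exact}, $\hat u_n$ is the unique minimizer of $F_n^\rho(u)-w^Tu$ for some $w$ with $\|w-W_n\|\le\delta$. As $\|w\|\le b+1$, Step 1 gives $\hat u_n=u_n^*(w)$. The event in (a) increases with $\delta$, and $\varepsilon$ is arbitrary, so (a) follows.

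\medskip
\textbf{Step 3:} (patterns)\\
For each $\pp\in\mathfrak P$, the sets $A_{n,\pp}=\{w:\Pi_n(w)=\pp\}$ form a tame sequence. If the event in (a) occurs and $I_n(\hat\theta_n)=\pp\ne\Pi_n(W_n)$, then $W_n\in A_{n,\pp}^\delta\setminus A_{n,\pp}$. We sum over $\pp$, let $n\to\infty$ and then $\delta\downarrow0$. By \eqref{tube}, this yields \eqref{agree}. The last claim follows from Lemma \ref{boundary} applied to $A_{n,\pp}$.
\end{proof}

\begin{remark}\label{local}
The proof uses \eqref{objective} only locally. It suffices that for each $\rho$, with probability tending to one, either $\|\hat u_n\|>\rho$ or $\hat u_n$ minimizes $\Psi_n+\varphi_n$ over $B_\rho$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{limit}]
The constants $c_n$ do not affect the solutions of \eqref{model}. Hence $\Pi_t(w)$ makes sense for real $t\ge1$ and is definable in $(t,w)$. For fixed $w$, the finitely many level sets of $t\mapsto\Pi_t(w)$ are finite unions of points and intervals. Exactly one of them contains a half-line. This defines $\Pi(w)$, and the map $\Pi$ is definable.

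The sets $D_n=\{w:\Pi_n(w)\ne\Pi(w)\}$ form a tame sequence, and $\PP[W\in D_n]\to0$ by dominated convergence. Lemma \ref{boundary} gives $\PP[W_n\in D_n]\to0$. With \eqref{agree}, we obtain $\PP[I_n(\hat\theta_n)=\Pi(W_n)]\to1$. The same lemma gives $\PP[\Pi(W_n)=\pp]\to\PP[\Pi(W)=\pp]$, which proves the stated limit. Summing over $\pp\in\mathfrak P$ shows that $\PP[\Pi(W)=*]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $D_n$ be the quotient in \eqref{weak}. Let $T_n$ be the same quotient for the function $\frac12u^TCu-u^TW_n$, so that $T_n=O_p(1)$. For $t\in\R$, choose the penalty given by
\[
\varphi_n(u_n)=0,\qquad\varphi_n(v_n)=t\|u_n-v_n\|,\qquad\varphi_n=+\infty\ \text{ elsewhere}.
\]
It is tame, and iii) and iv) hold. Let $I_n$ be the indicator of the point $\theta_0+u_n/\sqrt n$.

The estimator selects $u_n$ if $T_n+D_n<t$, and $v_n$ if $T_n+D_n>t$. The quadratic model with score $W_n$ does the same with $T_n$ in place of $T_n+D_n$. By \eqref{agree}, the probability that $t$ lies strictly between $T_n$ and $T_n+D_n$ tends to zero. If $|T_n|\le b$ and $|D_n|>2\varepsilon$, then some $t$ in the finite set $\varepsilon\mathbb Z\cap[-b-\varepsilon,b+\varepsilon]$ does lie strictly between them. This proves \eqref{weak}.

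Taking $u_n=u$ and $v_n=0$ in \eqref{weak} gives $R_n(u)=o_p(1)$. In the semiconvex or semiconcave case this implies ii) by Lemma \ref{loss}(b). In turn, ii) implies \eqref{agree} by Theorem \ref{transfer}.
\end{proof}

For convex losses the assumptions reduce to standard conditions for asymptotic normality without a penalty. Below, $G(\theta)-G(\theta_0)$ stands for $\E[\ell(X,\theta)-\ell(X,\theta_0)]$.

\begin{corollary}\label{convex}
Let the $X_i$ be i.i.d., let $\Theta$ and each $\ell(x,\cdot)$ be convex, and suppose that:
\begin{itemize}
\item $\ell(x,\cdot)$ is $M(x)$-Lipschitz on a fixed ball around $\theta_0$, where $\E[M(X)^2]<\infty$;
\item $\ell(X,\cdot)$ is almost surely differentiable at $\theta_0$, and its gradient $\triangle(X)$ has a non-singular covariance $C_\triangle$;
\item \eqref{taylor} holds with $C$ positive definite.
\end{itemize}
Then i), ii) and iv) hold for every penalty satisfying iii), with $W\sim\mathcal N(0,C_\triangle)$.
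\end{corollary}

\begin{proof}
Dominated convergence and \eqref{taylor} give $\E[\triangle(X)]=0$, and the central limit theorem gives i). For fixed $u$, the second term of \eqref{split} tends to zero. The first is centered, with variance at most $\E[n\,\tilde r(X,\theta_0+u/\sqrt n)^2]$. The integrand tends to zero almost surely and is at most $4\|u\|^2M(X)^2$. Hence $R_n(u)=o_p(1)$, and Lemmas \ref{loss}(b) and \ref{tight}(a) apply.
\end{proof}

\section{Identifying the limiting pattern}

For polyhedral penalties, the limit is determined by the directional derivative $f'(\theta_0;\cdot)$. This fails for general convex semialgebraic penalties; see Example \ref{oscillate}. An explicit limit is available whenever a change of coordinates removes the dependence on $n$. In the next theorem, neither $f_n$ nor the change of coordinates has to be definable.

\begin{theorem}\label{chart}
Assume i), ii) and iv). Let $\psi$ be a $C^1$ map near $0\in\R^p$ with $\psi(0)=\theta_0$ and $D\psi(0)=\mathrm{Id}$. Suppose that for every $\rho$, all large $n$ and all $v\in B_\rho$,
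\begin{equation}\label{normalform}
nf_n\big(\psi(v/\sqrt n)\big)=c_n+h(v)+g_n(v),\qquad I_n\big(\psi(v/\sqrt n)\big)=I_\infty(v).
\end{equation}
Here $h$ and $I_\infty$ are definable, $h(0)<\infty$, $h(v)\ge-\kappa(1+\|v\|)$, and the Lipschitz constants of $g_n:\R^p\to\R$ tend to zero on every ball. Then
\[
V(v)=\tfrac12v^TCv-v^TW+h(v)
\]
almost surely has a unique minimizer $\hat v$, and $(\hat u_n,I_n(\hat\theta_n))$ converges in distribution to $(\hat v,I_\infty(\hat v))$.
\end{theorem}

\begin{proof}
Put $\psi_n(v)=\sqrt n(\psi(v/\sqrt n)-\theta_0)$. Uniformly on balls, $\psi_n(v)\to v$ and $D\psi_n\to\mathrm{Id}$. By the inverse function theorem, $\hat v_n=\sqrt n\,\psi^{-1}(\hat\theta_n)$ is defined with probability tending to one, and $\hat v_n=\hat u_n+o_p(1)$.

Let $Q_n(u)=\frac12u^TCu-u^TW_n$. On each ball and for large $n$, the rescaled objective in the coordinate $v$ equals $Q_n(v)+h(v)+\tilde R_n(v)$ up to a constant, where
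\[
\tilde R_n(v)=\big[Q_n(\psi_n(v))-Q_n(v)\big]+R_n(\psi_n(v))+g_n(v)-g_n(0).
\]
The gradient of the bracket is $D\psi_n(v)^T(C\psi_n(v)-W_n)-(Cv-W_n)$, which is $o_p(1)$ uniformly on balls. The maps $\psi_n$ are uniformly bounded and uniformly Lipschitz on each ball. Hence $\tilde R_n$ satisfies ii).

By Remark \ref{local}, Theorems \ref{transfer} and \ref{limit} apply to $\hat v_n$ with $\varphi_n=h$. The quadratic model no longer depends on $n$, so $\hat v$ exists and is unique almost surely. For $x\in\R^p$, use the pattern $v\mapsto(I_\infty(v),\mathbf 1\{v\le x\})$, where the inequality is coordinatewise. This gives
\[
\PP[I_\infty(\hat v_n)=\pp,\ \hat v_n\le x]\to\PP[I_\infty(\hat v)=\pp,\ \hat v\le x].
\]
Finally, $I_n(\hat\theta_n)=I_\infty(\hat v_n)$ with probability tending to one.
\end{proof}

\begin{corollary}\label{source}
Let $f_n=n^{-1/2}f$ with $f$ as in \eqref{polyhedral}, and assume i), ii) and iv). Let $\hat v$ minimize $V$ with $h=f'(\theta_0;\cdot)$. Then
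\[
\big(\hat u_n,\ I_f(\hat u_n),\ I_f(\hat\theta_n)\big)\overset{d}{\longrightarrow}\Big(\hat v,\ I_f(\hat v),\ \underset{i\in I_f(\theta_0)}{\operatorname{argmax}}\,v_i^T\hat v\Big).
\]
\end{corollary}

\begin{proof}
Take $\psi(v)=\theta_0+v$ and $I_n(\theta)=(I_f(\sqrt n(\theta-\theta_0)),I_f(\theta))$. Only indices in $I_f(\theta_0)$ can be active near $\theta_0$. So \eqref{normalform} holds with the polyhedral function $h$ and
\[
g_n(v)=\sqrt n\big(g(\theta_0+v/\sqrt n)-g(\theta_0)\big)-\nabla g(\theta_0)^Tv .
\]
A differentiable convex function is $C^1$, so $\nabla g_n\to0$ uniformly on balls.
\end{proof}

By Lemma \ref{loss}(a), this gives the conclusion of \cite[Theorem 3.2]{HWB} without the Lipschitz condition on the Hessian. By Lemma \ref{loss}(b), SLD can also be dropped for semiconvex and semiconcave losses.

\section{Examples}

Each loss in Section 5.1 can be combined with each penalty in Sections 5.2--5.4.

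\subsection{Logistic and robust regression}

Let the covariate $x$ satisfy $\E\|x\|^2<\infty$, with $\Sigma=\E[xx^T]$ positive definite. The logistic, quantile and Huber losses are convex, and Lipschitz in $\theta$ with a constant proportional to $\|x\|$. In the logistic model the Hessian of the loss is bounded by $\|x\|^2/4$. So Corollary \ref{convex} applies, with $C=C_\triangle$ the Fisher information.

Now let $y=x^T\theta_0+\varepsilon$, with $\varepsilon$ independent of $x$. For the quantile and Huber losses,
\[
G(\theta)-G(\theta_0)=\E\int_0^{x^T(\theta-\theta_0)}m(s)\,ds
\]
with a bounded function $m$. If $m(0)=0$ and $m'(0)>0$, then $|m(s)/s|$ is bounded. Dominated convergence then gives \eqref{taylor} with $C=m'(0)\Sigma$.
\begin{itemize}
\item For the $\alpha$-quantile loss, $m(s)=\PP[\varepsilon\le s]-\alpha$ and $C_\triangle=\alpha(1-\alpha)\Sigma$. It suffices that the distribution function of $\varepsilon$ equals $\alpha$ at $0$ and has a positive derivative there.
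\item For the Huber loss with threshold $k$, $m(s)=\E[\max\{-k,\min\{k,s-\varepsilon\}\}]$ and $C_\triangle=\E[\min\{\varepsilon^2,k^2\}]\Sigma$. It suffices that $\varepsilon$ is symmetric, $\PP[|\varepsilon|=k]=0$ and $\PP[0<|\varepsilon|<k]>0$. Then $m'(0)=\PP[|\varepsilon|<k]$.
\end{itemize}
For these two losses, \cite{HWB} assumes a bounded noise density and, respectively, three and four moments of $x$.

\subsection{Group and non-convex penalties}

Here we apply Theorem \ref{chart} with $\psi(v)=\theta_0+v$.

Let $f(\theta)=\sum_j\|D_j\theta\|$ for arbitrary matrices $D_j$, and let $f_n=n^{-1/2}f$. This covers the overlapping and sparse group Lasso and isotropic total variation. The terms with $D_j\theta_0\ne0$ are smooth at $\theta_0$, so \eqref{normalform} holds with $h=f'(\theta_0;\cdot)$. Therefore
\[
\{j:D_j\hat\theta_n=0\}\overset{d}{\longrightarrow}\{j:D_j\theta_0=0,\ D_j\hat v=0\}.
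\]

Next let $f_n(\theta)=n^{-1}\sum_j\pi(\sqrt n\,\theta_j)$, where $\pi$ is one of the following:
\begin{itemize}
\item $\pi(s)=\lambda\mathbf 1\{s\ne0\}$, which gives best subset selection of AIC type;
\item $\pi(s)=\lambda|s|^q$ with $0<q<1$, which is the bridge penalty in the scaling of \cite{KF};
\item the SCAD or MCP function with threshold $\lambda$, so that $f_n$ has threshold $\lambda/\sqrt n$.
\end{itemize}
Condition iii) holds because $\pi$ is bounded or $q$-H\"older. Let $S$ be the support of $\theta_0$. On a fixed ball, each term of $nf_n(\theta_0+v/\sqrt n)$ with $j\in S$ is eventually constant, or has Lipschitz constant $O(n^{(q-1)/2})$. Hence $h(v)=\sum_{j\notin S}\pi(v_j)$, and $(\operatorname{sgn}\hat\theta_{n,j})_{j\notin S}$ converges in distribution to $(\operatorname{sgn}\hat v_j)_{j\notin S}$.

\subsection{Nuclear norm and rank penalties}

Let $\theta_0$ be a matrix of rank $k$. After orthogonal changes of bases, $\theta_0=\left(\begin{smallmatrix}S_0&0\\0&0\end{smallmatrix}\right)$, where $S_0$ is a positive diagonal $k\times k$ matrix. Split $v$ into corresponding blocks $v_{ij}$, put $A=v_{21}S_0^{-1}$ and $B=S_0^{-1}v_{12}$, and define
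\[
\psi(v)=\exp\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}\cdot\begin{pmatrix}S_0+v_{11}&0\\0&v_{22}\end{pmatrix}\cdot\exp\begin{pmatrix}0&B\\-B^T&0\end{pmatrix}.
\]
Then $\psi(v)=\theta_0+v+O(\|v\|^2)$. The outer factors are orthogonal, so for small $v$,
\[
\|\psi(v)\|_*=\|S_0+v_{11}\|_*+\|v_{22}\|_*,\qquad\rank\psi(v)=k+\rank v_{22}.
\]
The nuclear norm is smooth at $S_0$, with gradient $\mathrm{Id}$. Thus \eqref{normalform} holds with
\[
h(v)=\begin{cases}\lambda(\operatorname{tr}v_{11}+\|v_{22}\|_*)&\text{for }f_n=\lambda n^{-1/2}\|\cdot\|_*,\\ \lambda\rank v_{22}&\text{for }f_n=\lambda n^{-1}\rank(\cdot).\end{cases}
\]
Both penalties satisfy iii). In both cases we obtain the full limiting law of the rank:
\[
\rank\hat\theta_n\overset{d}{\longrightarrow}k+\rank\hat v_{22}.
\]
For least squares and the nuclear norm, the mass of this law at $k$ was found in \cite{Bach}.

\subsection{Combined structures}

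Consider $f_n=n^{-1/2}(\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_*)$, which is used for matrices that are both sparse and of low rank. The sets of fixed support and of fixed rank need not meet transversally, and we know no coordinates as in \eqref{normalform}. Theorem \ref{limit} still applies: the pair $(\operatorname{sgn}\hat\theta_n,\rank\hat\theta_n)$ converges in distribution for every $\theta_0$. This remains true if $\theta$ is constrained to a closed semialgebraic set containing $\theta_0$, however singular that set is at $\theta_0$.

\section{Discussion}

In the root-$n$ regime, pattern convergence does not depend on polyhedrality or convexity of the penalty. Under i)--iv), the limit exists for all penalties and patterns definable in $n$. It involves the loss only through $\theta_0$, $C$ and the law of $W$. Some restriction on the penalty is needed, since the limit can fail to exist for a maximum of three convex $C^\infty$ functions (Example \ref{oscillate}).

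For semiconvex and semiconcave losses, Theorem \ref{converse} gives the exact requirement on the loss. For other losses a gap remains between the necessary condition \eqref{weak} and the sufficient condition ii). Example \ref{rough} shows that \eqref{weak} is not sufficient, even together with Pollard's condition. We have not considered growing dimension or non-global minimizers.

\appendix
\section{Appendix}

\subsection{Facts from o-minimal geometry}

We use the following results from \cite[Chapters 3, 4, 6 and 7]{vdD}.
\begin{itemize}
\item[(T1)] \emph{Uniform finiteness.} The number of connected components of the members of a definable family is bounded.
\item[(T2)] \emph{$C^1$ cell decomposition, read fiber by fiber.} Let finitely many definable families of subsets of $\R^p$, and of partially defined maps on $\R^p$, have a common parameter $a$. There are finitely many definable families $(M_a^j)$ with the following properties for each $a$. The non-empty sets $M_a^j$, called cells, are connected embedded $C^1$ submanifolds that partition $\R^p$. Each cell is open or has dimension less than $p$. Each given set, and the domain of each given map, is a union of cells. Each given map is $C^1$ on every cell in its domain.
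\item[(T3)] \emph{Definable choice.} A point can be chosen from each non-empty member of a definable family, as a definable function of the parameter.
\item[(T4)] \emph{Dimension.} Let $P$ be a coordinate projection and $\Lambda$ a definable set. If all non-empty fibers of $P|_\Lambda$ have dimension at most $d$, then $\dim\Lambda\le\dim P(\Lambda)+d$. If they all have dimension at least $d$, then $\dim\Lambda\ge\dim P(\Lambda)+d$. Infinite definable sets have dimension at least $1$. Definable subsets of $\R^p$ of dimension less than $p$ are Lebesgue null.
\end{itemize}

\subsection{Proof of Proposition \ref{exact}}\label{app:exact}

We first move $w$ so that the Ekeland point becomes a critical point on a cell. Such critical points form finitely many smooth branches, by a dimension count of the kind used in \cite{BDL,DIL}. We then use the global inequality \eqref{ekeland} twice. It shows that each branch is the gradient of a convex function, and then that the branch consists of global minimizers.

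\medskip
\textbf{1. Critical Ekeland points.}\\
Apply (T2) to the finite part of $F_a$, and let $M_a^j$ be the cells. For $v\in\R^p$, let $\Gamma^j_{a,\delta}(v)$ be the set of $u\in M_a^j$ such that
\begin{itemize}
\item $u$ is a $2\delta$-Ekeland point of $F_a$ at $v$, and
\item $u$ is a critical point of the restriction of $z\mapsto F_a(z)-v^Tz$ to $M_a^j$.
\end{itemize}
Tangent spaces and derivatives are described by first-order formulas, so these sets form a definable family in $(a,\delta,v)$.

Let $u$ be a $\delta$-Ekeland point of $F_a$ at $w$, and let $M=M_a^j$ be its cell. Let $q\in T_uM$ be the gradient at $u$ of the restriction of $F_a(z)-w^Tz$ to $M$. Applying \eqref{ekeland} along a $C^1$ curve in $M$ with initial velocity $-q$ gives $-\|q\|^2\ge-\delta\|q\|$. Hence $\tilde w:=w+q$ satisfies
\begin{equation}\label{tilt}
\|\tilde w-w\|\le\delta,\qquad u\in\Gamma^j_{a,\delta}(\tilde w).
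\end{equation}

\medskip
\textbf{2. The exceptional set.}\\
If $\dim M_a^j=k$, then for fixed $u\in M_a^j$ criticality confines $v$ to an affine space of dimension $p-k$. By (T4), the graph of $\Gamma^j_{a,\delta}$ has dimension at most $p$. Again by (T4), the set $Y^j_{a,\delta}$ of those $v$ for which $\Gamma^j_{a,\delta}(v)$ is infinite has dimension less than $p$. These sets form a definable family, because by (T1) every finite $\Gamma^j_{a,\delta}(v)$ has at most $N$ points, for a fixed $N$. Listing those points in lexicographic order gives finitely many partial maps $v\mapsto\sigma(v)$, definable jointly in $(a,\delta,v)$. We call them \emph{branches}.

For a branch $\sigma$, let $N_\sigma$ be the set of interior points of its domain at which $\sigma$ is differentiable and $D\sigma$ has a negative real eigenvalue. By (T3), choose on $N_\sigma$ a unit eigenvector $\xi_\sigma(v)$ for a negative eigenvalue, definably in $(a,\delta,v)$. Fix an ordered finite $1/4$-net of the unit sphere. Let $e_\sigma(v)$ be its first element within distance $1/4$ of $\xi_\sigma(v)$.

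Apply (T2), with parameter $(a,\delta)$, to all the sets $Y^j_{a,\delta}$, $N_\sigma$ and all the maps $\sigma$, $\xi_\sigma$, $e_\sigma$. Let $Z_{a,\delta}$ be the union of the resulting non-open cells. These sets are null and form a definable family.

\medskip
\textbf{3. A potential for the branch.}\\
Fix $a$, $\delta$ and $w$ with $\dist(w,Z_{a,\delta})>13\delta$, and write $F=F_a$. Let $u$ be a $\delta$-Ekeland point at $w$, and take $\tilde w$ and $j$ from \eqref{tilt}. Put $r=12\delta$. The closed ball $B=\tilde w+B_r$ misses $Z_{a,\delta}$. Being connected, it lies in a single open cell $D$.

The set $Y^j_{a,\delta}$ is a null union of cells, so it misses $D$. Hence $u=\sigma(\tilde w)$ for a branch $\sigma$ of $\Gamma^j_{a,\delta}$. This branch is a $C^1$ map from all of $D$ into $M_a^j$. Define
\[
H(v)=v^T\sigma(v)-F(\sigma(v)),\qquad v\in D .
\]
The range of $D\sigma(v)$ is tangent to $M_a^j$, so criticality gives $\nabla H=\sigma$. Thus $H$ is $C^2$, with Hessian $D\sigma$.

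\medskip
\textbf{4. The potential is convex on $B$.}\\
Suppose that $D\sigma$ has a negative eigenvalue somewhere in $D$. Then $D\subset N_\sigma$. The field $\xi=\xi_\sigma$ is $C^1$ on $D$. The map $e_\sigma$ is continuous with finite range, so it equals a constant unit vector $e$ on $D$. Write $D\sigma(v)\xi(v)=-\mu(v)\xi(v)$, where $\mu>0$ is continuous.

The solution of $\dot v(s)=\xi(v(s))$, $v(0)=\tilde w$, has unit speed. It therefore exists on $[0,r]$ and stays in $B$. Put $m=\int_0^r\mu(v(s))\,ds>0$. Since $\|\xi-e\|\le1/4$ on $D$,
\begin{align*}
x&:=v(r)-v(0)=r(e+\eta_1),\\
y&:=\sigma(v(r))-\sigma(v(0))=-\int_0^r\mu(v(s))\,\xi(v(s))\,ds=-m(e+\eta_2),
\end{align*}
with $\|\eta_1\|,\|\eta_2\|\le1/4$. Consequently $x^Ty\le-\frac7{16}rm$ and $\|y\|\le\frac54m$.

On the other hand, the $2\delta$-Ekeland inequalities at $v(0)$ and $v(r)$ give
\begin{align*}
F(\sigma(v(r)))-F(\sigma(v(0)))&\ge v(0)^Ty-2\delta\|y\|,\\
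F(\sigma(v(0)))-F(\sigma(v(r)))&\ge-v(r)^Ty-2\delta\|y\|.
\end{align*}
Adding them yields $x^Ty\ge-4\delta\|y\|\ge-5\delta m$. Hence $r\le80\delta/7<12\delta$, a contradiction. So $D\sigma$ is positive semidefinite on $D$, and $H$ is convex on $B$.

\medskip
\textbf{5. Global minimality.}\\
Let $z\ne u$ with $F(z)<\infty$, and consider the gap
\[
d(v)=\big[F(z)-v^Tz\big]-\big[F(\sigma(v))-v^T\sigma(v)\big]=F(z)-v^Tz+H(v).
\]
We must show that $d(\tilde w)>0$. The function $d$ is convex on $B$, and $\nabla d(v)=\sigma(v)-z$. So the Ekeland inequality reads
\begin{equation}\label{gap}
d(v)\ge-2\delta\|\nabla d(v)\|,\qquad v\in B .
\end{equation}
Suppose that $d(\tilde w)\le0$, and let $v^*$ minimize $d$ over $B$. Since $\nabla d(\tilde w)=u-z\ne0$, we have $d(v^*)<0$. By \eqref{gap}, $\nabla d(v^*)\ne0$. Hence $v^*$ lies on the boundary of $B$, and $\tilde w-v^*=r\nabla d(v^*)/\|\nabla d(v^*)\|$. Convexity and \eqref{gap} give
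\[
d(\tilde w)\ge d(v^*)+r\|\nabla d(v^*)\|\ge(r-2\delta)\|\nabla d(v^*)\|>0,
\]
a contradiction. Therefore $u$ is the unique global minimizer of $F(z)-\tilde w^Tz$. \qed

\subsection{Proof of Lemma \ref{boundary}}\label{app:boundary}

Volume bounds for neighborhoods of tame sets \cite{YC}, and the use of such bounds for uniform weak convergence \cite{BT}, are classical. We include a short proof.

Let $e_1,\dots,e_p$ be the coordinate vectors. Put $A^{(0)}=A_a$ and $A^{(j)}=A^{(j-1)}+[-2\delta,2\delta]e_j$, so that $A_a^\delta\subset A^{(p)}$. By (T1), there is $N$, independent of $a$ and $\delta$, such that $A^{(j-1)}$ meets each line parallel to $e_j$ in at most $N$ points and intervals. On each such line, $A^{(j)}\setminus A^{(j-1)}$ has length at most $4N\delta$. By Fubini's theorem, the standard Gaussian measure of $A_a^\delta\setminus A_a$ is at most $4Np\delta$. The law of $W$ is absolutely continuous with respect to this measure, which gives the first assertion.

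For the second, couple $W_n$ and $W$ so that $W_n\to W$ almost surely. Then
\[
\PP[W_n\in A_a]-\PP[W\in A_a]\le\PP[W\in A_a^\delta\setminus A_a]+\PP[\|W_n-W\|>\delta].
\]
Take the supremum over $a$, let $n\to\infty$ and then $\delta\downarrow0$. The same argument for the complements of the $A_a$ gives the reverse bound. \qed

\subsection{Sharpness of the assumptions}\label{app:hyp}

In all examples $\theta_0=0$, $Y$ is standard normal, and bars denote sample means. The random quantities making up one observation are independent. For $k\ge1$, let $\tau_k(s)=\dist(s,\R\setminus(2^{-k-1},2^{-k}))$. This tent function peaks at $s_k=3\cdot2^{-k-2}$, where $\tau_k(s_k)=s_k/3$.

\begin{example}[Definability cannot be replaced by smoothness]\label{oscillate}
Let $\Theta=\R^2$, $\ell=\frac12\|\theta-Y\|^2$ and $f_n=n^{-1/2}f$, where
\[
f(\theta)=\max\{\theta_2,-\theta_2,\chi(\theta_1)\}+K\theta_1^2 .
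\]
Here $\chi$ is $C^\infty$, $\chi(0)=\chi'(0)=0$, $K\ge0$ and $\chi''\ge-2K$. So $f$ is a maximum of three convex $C^\infty$ functions, and $f'(0;u)=|u_2|$. Let the pattern be the set of active functions. It equals $\{1,2\}$ exactly when $\theta_2=0$ and $\chi(\theta_1)<0$, and near such points $f=|\theta_2|+K\theta_1^2$. The optimality condition shows that $\hat\theta_n$ has this pattern with probability
\[
\PP[|Y_2|\le1]\cdot\PP\big[\chi\big(Y_1/(\sqrt n+2K)\big)<0\big].
\]
The second factor is $0$ for $\chi(s)=s^2$ and $1$ for $\chi(s)=-s^2$. Thus the limit is not determined by $f'(0;\cdot)$.

Now take $\chi$ with compact support and $\chi(s)=e^{-1/s^2}\sin(\log\log(1/|s|))$ near $0$. Almost surely,
\[
\log\log\big((\sqrt n+2K)/|Y_1|\big)-\log\log\sqrt n\to0 .
\]
So the second factor tends to $0$ along one subsequence and to $1$ along another. The pattern has no limiting distribution.
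\end{example}

\begin{example}[Pollard's condition and \eqref{weak} do not suffice]\label{rough}
The device of infinitely many independent signs is similar to that of \cite{TR}. Let $\Theta=[-1,1]^2$ and $b=\sum_k\epsilon_k\tau_k$, with uniform signs $\epsilon_k$. Take
\[
\ell=\tfrac12\|\theta-Y\|^2+\theta_1b(\theta_2),\qquad f_n=n^{-1/2}|\theta_2| .
\]
The risk is quadratic with $C=\mathrm{Id}$, and $W_n=\sqrt n\,\bar Y$. For $\|\theta\|\le2^{-m}$,
\[
\frac{|\nu_n\tilde r(\cdot,\theta)|}{\|\theta\|}\le\sqrt n\,|\bar b(\theta_2)|\le\sum_{k\ge m}2^{-k}|\sqrt n\,\bar\epsilon_k|,
\]
and the right side has mean at most $2^{1-m}$. So the loss is stochastically differentiable. The same bound gives $\sup|\bar b|=o_p(1)$, hence consistency. The proof of Lemma \ref{tight}(b), in which stochastic differentiability already bounds $K_n$, then gives iv). For $u,v\in B_\rho$, the difference $R_n(u)-R_n(v)$ is an average of $n$ centered i.i.d.\ variables bounded by $2\rho\|u-v\|$. So \eqref{weak} holds too.

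Suppose that $|\bar Y_1|\le1$ and $\hat\theta_{n,2}=0$. Then $\hat\theta_{n,1}=\bar Y_1$. Almost surely, there are infinitely many $k$ with $\bar\epsilon_k=-\operatorname{sgn}\bar Y_1$. Comparison with $(\bar Y_1,s_k)$ along these $k$ gives $W_{n,2}\le1-|W_{n,1}|/3$. Comparison with $(\bar Y_1,-s)$ as $s\downarrow0$ gives $W_{n,2}\ge-1$. Therefore
\[
\limsup_{n\to\infty}\PP[\hat\theta_{n,2}=0]\le\PP\big[-1\le Y_2\le1-|Y_1|/3\big]<\PP[|Y_2|\le1].
\]
The right side is the probability predicted by the quadratic model.
\end{example}

The last two examples satisfy the hypotheses listed in \cite[Theorem 3.2]{HWB} but not its conclusion. They explain why we require a density in i) and state iv) separately.

\begin{example}[Singular score]
Let $\Theta=\R^2$, let $Y$ be scalar, and let $\xi$ be uniform on $[-\frac12,\frac12]$. Take
\[
\ell=\tfrac12(\theta_1-Y)^2+\tfrac12\theta_2^2+\xi\theta_1\theta_2,\qquad f_n=n^{-1/2}\max\{\theta_2,0\}.
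\]
The second coordinate of $W$ vanishes, so $\hat v_2=0$ almost surely. However, $\hat\theta_{n,2}=0$ requires $\hat\theta_{n,1}=\bar Y$ and $\bar\xi\,\bar Y\le0$. The latter event has probability $1/2$.
\end{example}

\begin{example}[Local conditions do not give the root-$n$ rate]
Let $\Theta=[-1,1]$, $f_n=0$ and
\[
\ell=\tfrac12(\theta-Y)^2+\sum_k8^k\epsilon_k\tau_k(\theta),
\]
where $\epsilon_k$ equals $1$ and $-1$ with probability $8^{-k}/2$ each, and $0$ otherwise. The sum almost surely has finitely many non-zero terms, the loss has an integrable envelope, and the risk is quadratic. On $|\theta|\le\rho/\sqrt n$, the sum vanishes for all $n$ observations with probability $1-O(n^{-1/2})$. So SLD holds, and on that event $G_n(\theta)-G_n(0)\ge-\bar Y^2/2$ throughout this interval.

For $n=8^k$, with probability tending to $1/(2e)$, exactly one observation has $\epsilon_k\ne0$ and its value is $-1$. Then $G_n(s_k)-G_n(0)=-s_k(1/3+o_p(1))$, which is of order $-n^{-1/3}$. Hence $\hat u_n$ is not tight.
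\end{example}

\end{document}
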